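\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Rp}{\mathcal{R}^{\perp}}

\begin{document}
\title{An Exact Spanning-Tree Condition for Guaranteed Consensus on Matrix-weighted Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic undirected matrix-weighted network reaches average consensus if its integral network has a positive spanning tree. This paper determines what such trees guarantee without periodicity, for agents of state dimension $d\ge2$. Lower bounds in $[0,1]$ are prescribed for the least eigenvalues of averaged edge weights, on arbitrary time spans that may overlap and differ from edge to edge. The weight accumulated by an edge in one time step is at most $bI_d$, where $b>2$. We prove that all networks obeying these bounds reach consensus if and only if an explicit graph quantity, the tree capacity, is infinite. The same quantity gives the worst-case decay exponent on every finite horizon, up to constants depending on $b$, $d$ and the number of agents. For instance, with three or more agents, a spanning tree of uniformly definite edges in each of successive windows of lengths $T_j$ guarantees consensus exactly when $\sum_j1/T_j=\infty$. For scalar weights the lengths are irrelevant. Finally, except for two agents in the plane, we construct two networks, only one of which reaches consensus, whose integral networks agree on every time span up to a rotation and an arbitrarily small relative error.
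\end{abstract}

\section{Introduction}

Matrix-valued edge weights describe agents that compare only certain combinations of their vector states. They occur in bearing-based formation control, in arrays of coupled oscillators, and in other consensus problems \cite{zhao,tuna,trinh}. An edge with a positive definite weight acts on every disagreement between its endpoints, while a semi-definite edge ignores some. The basic graph-theoretic condition for consensus is therefore a \emph{positive spanning tree}, that is, a spanning tree of definite edges \cite{trinh}.

For undirected time-varying networks with scalar weights, the graph-theoretic theory is complete. Consensus holds exactly when the edges whose weights have infinite integral contain a spanning tree \cite{cao,ht,mg}. For matrix weights, Pan, Shao, Mesbahi, Xi and Li \cite{pan} introduced the integral network, obtained by averaging the weights over a time span. They showed that a positive spanning tree of the integral network suffices in the periodic case. Their sufficient condition for aperiodic networks assumes a uniform contraction bound on transition matrices, as does its extension to cluster consensus \cite{cluster}. Further sufficient conditions are available in discrete time \cite{tran} and for directed signed networks \cite{niu}.

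The closest sharp result comes from adaptive control. Consider all systems $\dot x=-S(t)x$ in dimension at least two, with $S(t)\succeq0$, such that the integral of $S$ over the $j$-th window of a fixed partition has its spectrum in $[a_j,b_j]$. They are all asymptotically stable if and only if
\begin{equation}\label{eq:cmp}
\sum_j\frac{a_j}{1+b_j^2}=\infty .
\end{equation}
Sufficiency goes back to Praly \cite{praly} and Barabanov and Ortega \cite{bo}, and necessity is due to Chitour, Mason and Prandi \cite[Theorem 1.5]{cmp}. This test uses a single partition and discards the graph. If each window of length $T_j$ contains one unit activation of every edge of a tree, together with unknown bounded semi-definite weights, it requires $\sum_j T_j^{-2}=\infty$.

This paper settles the following question. \emph{Given any collection of lower bounds on the definiteness of edges of the integral networks, do they force consensus, and at what rate?} We treat undirected networks with state dimension $d\ge2$, lower bounds in $[0,1]$, and an upper bound $b>2$ on the weight per step. A bound $\sigma$ on an edge over a span of $T$ steps is converted into a scalar weight $\sigma/T^2$ on each of these steps, and the largest value is kept where spans overlap. A window of $T$ steps in which these scalar weights accumulate to at least $w$ on every edge of a spanning tree then counts for $\min\{w,1/T\}$. The tree capacity is the largest total count over disjoint windows. Theorem~\ref{thm:main} shows that consensus is guaranteed exactly when the capacity is infinite, and that the capacity governs the worst-case rate. In the situation above, with at least three agents, the true threshold is $\sum_jT_j^{-1}=\infty$. The theorem concerns all networks obeying the given bounds. Theorem~\ref{thm:example} shows why such data cannot be expected to decide consensus for an individual network.

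The factor $1/T$ has no scalar counterpart. It appears because a slowly turning semi-definite weight rotates the relative state of two agents almost without loss. This mechanism is known from quantum measurement \cite{av} and is related to the freezing phenomenon discussed in \cite{cmp}. We show that on any connected graph it can carry the whole disagreement from one minimal cut to another, so that the disagreement evades the definite edges. Moving cuts appear in a different setting in the work of Touri and Nedi\'c \cite{tn}. Our proof also borrows a stopping-time decomposition of Fefferman--Phong type \cite{feff} and an irreducibility argument from the theory of the joint spectral radius \cite{wirth}.

Notation and two auxiliary facts are collected in \S\ref{sec:pre}, and the problem is stated in \S\ref{sec:prob}. Sufficiency is proved in \S\ref{sec:suf} and necessity in \S\ref{sec:nec}. Particular switching patterns are treated in \S\ref{sec:pat}. The example is given in \S\ref{sec:ex}, and \S\ref{sec:con} concludes.

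\section{Preliminaries}\label{sec:pre}

Let $\mathbb N=\{0,1,\dots\}$. A \emph{span} is a finite nonempty set $J$ of consecutive elements of $\mathbb N$, and $|J|$ is its cardinality. We write $[0,K)$ for $\{0,\dots,K-1\}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $\preceq$ is the semi-definite order.

\begin{lem}[Hardy--Littlewood \cite{hl}]\label{lem:hl}
There is an absolute constant $C$ such that, for every nonnegative sequence $(\epsilon_k)$, the numbers $\epsilon_k^*=\sup_{J\ni k}|J|^{-1}\sum_{l\in J}\epsilon_l$ satisfy $\sum_k(\epsilon_k^*)^2\le C\sum_k\epsilon_k^2$.
\end{lem}

A \emph{bond} of a connected graph is a minimal set of edges whose deletion disconnects it. Deleting a bond leaves two components, and the bond consists of all edges between them. We need the following elementary property.

\begin{lem}\label{lem:bond}
Any two bonds $D,D'$ are joined by a sequence of bonds $D=D_0,\dots,D_p=D'$, all contained in $D\cup D'$, such that deleting $D_{i-1}\cup D_i$ leaves exactly three components for $1\le i\le p$.
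\end{lem}
\begin{IEEEproof}
We use induction on the number $r$ of components left by deleting $D\cup D'$. If $r=2$, then $D=D'$, and the case $r=3$ is immediate. Let $r\ge4$, and pick $e\in D\setminus D'$ and $e'\in D'\setminus D$. Restoring $e$ and $e'$ leaves at least two components, so $(D\cup D')\setminus\{e,e'\}$ contains a bond $D''$. Each of $e,e'$ joins two of the $r$ components. Hence deleting $D\cup D''$, or $D''\cup D'$, leaves at most $r-1$ components. Apply the induction hypothesis to both pairs.
\end{IEEEproof}

\section{Problem Formulation}\label{sec:prob}

Consider $n\ge2$ agents with states $x_i\in\R^d$. Fix a connected graph $\mathcal H$ on $\{1,\dots,n\}$ containing all edges that may be used; it may be the complete graph. Each edge $e=\{i,j\}$ has a locally integrable symmetric weight $A_e(t)\succeq0$, which is zero when the edge is absent. The protocol is
\begin{equation}\label{eq:sys}
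\dot x_i=-\sum_{j:\{i,j\}\in\mathcal H}A_{\{i,j\}}(t)(x_i-x_j).
\end{equation}
For $e=\{i,j\}$ with $i<j$, let $z_e(x)=x_i-x_j$, and let $\delta_e\in\R^n$ have entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. Then \eqref{eq:sys} reads $\dot x=-L(t)x$, where $L=\sum_e\delta_e\delta_e^\top\otimes A_e$.

\medskip\noindent\textbf{Assumption 1.} A number $b>0$ and times $0=t_0<t_1<\cdots$ with $t_k\to\infty$ are given, and
\[
A_e^k:=\int_{t_k}^{t_{k+1}}A_e(t)\,dt\preceq bI_d\qquad\text{for all }e\text{ and }k .
\]

We call $[t_k,t_{k+1})$ \emph{step} $k$. Every network satisfies Assumption 1 on a sufficiently fine grid, and the weights need not be constant within a step. Below, $c$ and $C$ denote positive constants that depend only on $n,d,b$ and may change from line to line.

The consensus subspace is $\mathcal R=\operatorname{range}(\mathbf 1_n\otimes I_d)$. Let $F_k$ be the transition matrix of step $k$, restricted to the invariant subspace $\Rp$, and let $\Phi_K=F_{K-1}\cdots F_0$. The network \emph{reaches average consensus} if, for every initial state, each $x_i(t)$ tends to $\frac1n\sum_jx_j(0)$. Since $\|x(t)\|$ is nonincreasing, this is equivalent to $\|\Phi_K\|\to0$.

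Following \cite{pan}, with time counted in steps, the \emph{integral network} over a span $J$ has the weights
\[
\widetilde A_e(J)=\frac1{|J|}\sum_{k\in J}A_e^k .
\]

\begin{defn}
A \emph{profile} $\sigma$ assigns a number $\sigma_e(J)\in[0,1]$ to every edge $e$ and every span $J$. A network \emph{meets} $\sigma$ if it satisfies Assumption 1 and
\[
\widetilde A_e(J)\succeq\sigma_e(J)I_d\qquad\text{for all }e\text{ and }J .
\]
The profile \emph{guarantees consensus} if every network meeting it reaches average consensus. The truncated profile $\sigma^K$ agrees with $\sigma$ on the spans contained in $[0,K)$ and is zero on all others.
\end{defn}

The value $\sigma_e(J)=0$ imposes no condition. A profile can therefore record any list of positive spanning trees of integral networks, together with how definite their edges are. Our aim is to characterize the profiles that guarantee consensus.

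\section{A Sufficient Condition for General Time-varying Networks}\label{sec:suf}

\begin{defn}\label{def:cap}
The \emph{effective weights} of a profile, and the \emph{tree weight} of a span, are
\[
a_e(k)=\sup_{J\ni k}\frac{\sigma_e(J)}{|J|^2},\qquad
w(J)=\max_{\mathcal T}\ \min_{e\in\mathcal T}\ \sum_{k\in J}a_e(k),
\]
where $\mathcal T$ ranges over the spanning trees of $\mathcal H$. The \emph{tree capacity} is
\[
W=\sup\sum_j\min\Big\{w(J_j),\frac1{|J_j|}\Big\},
\]
where the supremum is over finite families of disjoint spans. The tree capacity of $\sigma^K$ is denoted by $W_K$.
\end{defn}

The effective weights of $\sigma^K$ increase to those of $\sigma$, so $W_K\uparrow W$. They vanish for $k\ge K$, so only spans in $[0,K)$ are needed to compute $W_K$.

We first relate one step of the dynamics to its integral weights. Put
\[
|v|_k^2=\sum_ez_e(v)^\top A_e^kz_e(v)=\int_{t_k}^{t_{k+1}}v^\top L(t)v\,dt,\qquad m=n^2db .
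\]
The integral of $\operatorname{tr}L$ over a step is at most $m$. In particular, $|v|_k\le\sqrt m\|v\|$.

\begin{lem}\label{lem:step}
Under Assumption 1, all $x,v\in\Rp$ satisfy
\begin{gather}
|\langle F_kx-x,v\rangle|\le|x|_k|v|_k,\qquad \|F_kx-x\|\le\sqrt m\,|x|_k,\label{eq:s1}\\
|x|_k^2\le(1+m)^2\big(\|x\|^2-\|F_kx\|^2\big).\label{eq:s2}
\end{gather}
\end{lem}
\begin{IEEEproof}
Let $x(t)$ be the solution with $x(t_k)=x$. With integrals taken over step $k$, set
\[
\Delta=\int x(t)^\top L(t)x(t)\,dt=\tfrac12\big(\|x\|^2-\|F_kx\|^2\big).
\]
The Cauchy--Schwarz inequality gives $|\langle x(t)-x,v\rangle|\le\sqrt\Delta\,|v|_k$, and hence $\|x(t)-x\|\le\sqrt{m\Delta}$, throughout the step. Moreover, $\Delta\le\langle x-F_kx,x\rangle\le\sqrt\Delta\,|x|_k$, so $\sqrt\Delta\le|x|_k$. This proves \eqref{eq:s1}. The triangle inequality for the seminorm $(\int u(t)^\top L(t)u(t)\,dt)^{1/2}$ gives $|x|_k\le\sqrt\Delta+\sqrt m\sqrt{m\Delta}$, which implies \eqref{eq:s2}.
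\end{IEEEproof}

\begin{thm}\label{thm:suf}
Every network meeting $\sigma^K$ satisfies $\|\Phi_K\|\le\ee^{-cW_K}$.
\end{thm}
\begin{IEEEproof}
In this proof $a_e$ and $w$ refer to $\sigma^K$. Take a nonzero solution in $\Rp$, and set
\[
y_k=\frac{x(t_k)}{\|x(t_k)\|},\qquad \epsilon_k=\Big(1-\frac{\|x(t_{k+1})\|^2}{\|x(t_k)\|^2}\Big)^{1/2}\quad(k<K),
\]
with $\epsilon_k=0$ for $k\ge K$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:unit}
|y_k|_k\le C\epsilon_k,\qquad\|y_{k+1}-y_k\|\le C\epsilon_k\qquad(k<K).
\end{equation}
For $k\in J\subseteq[0,K)$, write $y_k=y_l+(y_k-y_l)$ to obtain
\[
\sigma_e(J)\,|J|\,\|z_e(y_k)\|^2\le\sum_{l\in J}|y_k|_l^2\le C\sum_{l\in J}\epsilon_l^2+C|J|\Big(\sum_{l\in J}\epsilon_l\Big)^2 .
\]
Dividing by $|J|^3$ and maximizing over $J$ gives
\[
a_e(k)\|z_e(y_k)\|^2\le C\sum_l\frac{\epsilon_l^2}{(1+|k-l|)^3}+C(\epsilon_k^*)^2 .
\]
Define $G(J)=\sum_{k\in J}\big(\epsilon_k^2+\sum_ea_e(k)\|z_e(y_k)\|^2\big)$. Summing over $k$ and using Lemma~\ref{lem:hl}, we find
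\begin{equation}\label{eq:G}
G([0,K))\le C\sum_k\epsilon_k^2\le C\log\frac{\|x(0)\|}{\|x(t_K)\|}.
\end{equation}

Now let $J\subseteq[0,K)$ have $w(J)>0$, let $\mathcal T$ attain $w(J)$, and let $l$ be the first element of $J$. For each $e\in\mathcal T$, some $k\in J$ satisfies $\|z_e(y_k)\|^2\le G(J)/w(J)$. By \eqref{eq:unit}, $\|y_k-y_l\|^2\le C|J|G(J)$. Since $y_l$ is a unit vector in $\Rp$ and $\mathcal T$ is a spanning tree,
\[
1\le C\sum_{e\in\mathcal T}\|z_e(y_l)\|^2\le C\Big(\frac1{w(J)}+|J|\Big)G(J).
\]
Thus $G(J)\ge c\min\{w(J),1/|J|\}$. Sum this over disjoint spans and apply \eqref{eq:G}.
\end{IEEEproof}

\section{Necessity and the Worst-case Convergence Rate}\label{sec:nec}

Throughout this section $d\ge2$ and $b>2$. We fix $\beta=1+b/2$, so that $2<\beta<b$. The first lemma reduces the construction of a slow network to that of an approximate trajectory.

\begin{lem}\label{lem:shadow}
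Let $0\preceq B_e^k\preceq\beta I_d$ for $k<K$, and define $|\cdot|_k$ with these weights. Suppose that unit vectors $y_0,\dots,y_K\in\Rp$ and numbers $\eta_k\ge0$ satisfy
\begin{equation}\label{eq:test}
|y_k|_k\le\eta_k,\qquad|\langle y_{k+1}-y_k,v\rangle|\le\eta_k|v|_k+\eta_k^2\|v\|\quad\text{for all }v\in\Rp .
\end{equation}
Then there is a network, constant on each step, with $B_e^k\preceq A_e^k\preceq bI_d$ for $k<K$ and
\[
\|\Phi_K\|\ge\exp\Big(-C-C\sum_{k<K}\eta_k^2\Big).
\]
\end{lem}
\begin{IEEEproof}
\emph{(Following the sequence.)} Use the weights $B_e^k$, and start a solution at $x(t_l)=y_l$. The error $r_k=x(t_k)-y_k$ obeys $r_{k+1}=F_kr_k+g_k$, where $g_k=F_ky_k-y_{k+1}$. Both $r_k$ and $g_k$ have norm at most $2$. By \eqref{eq:s1} and \eqref{eq:test},
\[
|\langle g_k,v\rangle|\le2\eta_k|v|_k+\eta_k^2\|v\| .
\]
Taking $v=g_k$ gives $\|g_k\|\le C\eta_k$. Also, \eqref{eq:s1} gives $|F_kr_k|_k\le(1+m)|r_k|_k$. Together with \eqref{eq:s2}, these bounds yield
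\[
\|r_{k+1}\|^2\le\|r_k\|^2-\frac{|r_k|_k^2}{(1+m)^2}+C\eta_k|r_k|_k+C\eta_k^2\le\|r_k\|^2+C_1\eta_k^2,
\]
with $C_1=C_1(n,d,b)$. Hence the transition matrix over any span on which $C_1\sum\eta_k^2\le1/4$ has norm at least $1/2$.

\emph{(Joining two spans.)} We claim that for all unit vectors $x,y\in\Rp$ there are $n$ steps, with constant weights satisfying $\beta I_d\preceq A_e^k\preceq bI_d$, whose transition matrix $\Psi$ has $\langle y,\Psi x\rangle\ne0$. Otherwise this analytic function of the weights would vanish on an open set, and hence for all symmetric weights. In a spanning tree, choose distinct edges $e_1,\dots,e_p$, consecutive ones sharing a node, with $z_{e_1}(x)\ne0$ and $z_{e_p}(y)\ne0$. Choose a symmetric $S_1$ with $S_1z_{e_1}(x)=z_{e_p}(y)$, and let $S_i=I_d$ for $i>1$. In the $i$-th step give $e_i$ the weight $s_iS_i$, and set all other weights to zero. The mixed derivative of $\langle y,\Psi x\rangle$ in $s_1,\dots,s_p$ at zero is $\pm\|z_{e_p}(y)\|^2\ne0$. This proves the claim.

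By compactness, one can always achieve $|\langle y,\Psi x\rangle|\ge c_1$ for some $c_1=c_1(n,d,b)>0$. Applying this to leading singular vectors shows that, for any operators $X,X'$ on $\Rp$, some such $\Psi$ satisfies
\begin{equation}\label{eq:join}
\|X'\Psi X\|\ge c_1\|X'\|\,\|X\| .
\end{equation}

\emph{(Assembly.)} Starting from step $0$, take the longest, possibly empty, run of steps with $C_1\sum\eta_k^2\le1/4$. Follow it by a gap of $n$ steps, and repeat until $[0,K)$ is covered. There are $p\le4C_1\sum_k\eta_k^2$ gaps. Use $B_e^k$ on the runs, and fill the gaps successively by \eqref{eq:join}. The resulting product has norm at least $\frac12(c_1/2)^p$. If the last gap extends beyond $K$, removing the extra steps does not decrease the norm.
\end{IEEEproof}

The approximate trajectory will lie in the plane of the first two coordinates of $\R^d$, which we identify with $\mathbb C$. For a bond $D$, fix a unit vector $\chi_D\in\R^n$ that has zero sum and is constant on each side of $D$.

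\begin{defn}
A \emph{lossless arc} is a smooth map $Y:[0,1]\to\mathbb C^n$ with $\mathbf 1_n^\top Y=0$, $\|Y\|=1$ and $Y'=\sum_ef_e\delta_e$, where the $f_e:[0,1]\to\mathbb C$ are continuous and each edge is of one of two types:
\begin{itemize}
\item an \emph{idle} edge has $z_e(Y)\equiv0$;
\item a \emph{turning} edge has a smooth real phase $\phi_e$, with $\phi_e'$ nowhere zero, such that $z_e(Y)\in\R\,\ee^{\ii\phi_e}$ and $f_e\in\ii\R\,\ee^{\ii\phi_e}$.
\end{itemize}
\end{defn}

The flow $f_e$ through an edge is thus perpendicular to the disagreement across it. Multiplying a lossless arc by a complex number of modulus one gives another lossless arc.

\begin{lem}\label{lem:arc}
For every bond $D$, the half-turn $Y(s)=\ee^{\ii\pi s}\chi_D$ is a lossless arc whose turning edges are those of $D$, with $\phi_e(s)=\pi s$. For any bonds $D,D'$, a finite chain of lossless arcs, with all turning edges in $D\cup D'$, leads from $\chi_D$ to a unimodular multiple of $\chi_{D'}$.
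\end{lem}
\begin{IEEEproof}
The first statement holds because $\chi_D$ is a real combination of the $\delta_e$. For the second, Lemma~\ref{lem:bond} lets us assume that deleting $D\cup D'$ leaves three components $V_1,V_2,V_3$. Label them so that $V_1$ is a side of $D$ and $V_3$ is a side of $D'$. The sides of a bond are connected, so $V_2$ is adjacent to both $V_1$ and $V_3$.

Write $\chi=\chi_D$ and $\chi'=\chi_{D'}$. They form a basis of the space $U$ of zero-sum vectors that are constant on each $V_i$. Up to scaling, they are the centered indicators of two disjoint nonempty sets, so $\rho=\chi^\top\chi'\ne0$. For a real $\omega$ to be chosen, let
\[
Y(s)=\ee^{\ii\omega s}(\chi\cos s+\ii\chi'\sin s),\qquad0\le s\le\pi/2 .
\]
This curve has unit norm and the required endpoints. It solves $Y'=\ii HY$, where $H$ is the operator on $U$ given by $H\chi=\omega\chi+\chi'$ and $H\chi'=\chi+\omega\chi'$. In the basis $(\chi,\chi')$, the bilinear form of $H$ is symmetric, with off-diagonal entry $1+\omega\rho$.

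Let $\xi_e$ be the orthogonal projection of $\delta_e$ onto $U$, and consider the form $\xi_e\xi_e^\top$ in the same basis. It is a positive multiple of $\operatorname{diag}(1,0)$ for a $V_1V_2$ edge, and of $\operatorname{diag}(0,1)$ for a $V_2V_3$ edge. For a $V_1V_3$ edge, its off-diagonal entry is nonzero. Hence
\[
H=\sum_{e\in D\cup D'}c_e\xi_e\xi_e^\top\qquad\text{with real }c_e,
\]
for $\omega=-1/\rho$ if there is no $V_1V_3$ edge, and for every $\omega$ if there is one. It follows that $Y'=\sum_{e\in D\cup D'}\ii c_ez_e(Y)\xi_e$. The vector $\xi_e-\delta_e$ has zero sum on each $V_i$, so it is a combination of incidence vectors of edges inside the components. Those edges are idle. We may therefore take $f_e=\ii c_ez_e(Y)$ for $e\in D\cup D'$.

The $V_1V_2$ edges have phase $\omega s$, and the $V_2V_3$ edges have phase $\omega s+\pi/2$. On a $V_1V_3$ edge, $z_e(Y)=\ee^{\ii\omega s}(\mu\cos s+\ii\nu\sin s)$ with real $\mu,\nu\ne0$. If such an edge exists, choose $\omega>0$ so large that the argument of this function has positive derivative. Finally, rescale $s$ to $[0,1]$.
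\end{IEEEproof}

Fix one chain for each ordered pair of bonds. From now on we use only these arcs, the half-turns, and their unimodular multiples. Up to such multiples, there are finitely many for each $n$. Hence $|f_e|$, $\|Y''\|$, $|\phi_e'|$ and $1/|\phi_e'|$ are bounded in terms of $n$. Let $q=q(n)$ be such that two chains and one half-turn contain at most $q$ arcs in total. The next lemma measures how much definiteness a turning edge accumulates.

\begin{lem}\label{lem:turn}
There is $c_0=c_0(n)>0$ such that, for any of these phases $\phi_e$, any $\psi\in\R$, and any $N$ points $s_i\in[0,1]$ at mutual distances at least $h>0$,
\[
\sum_{i=1}^N\big(\sin^2(\phi_e(s_i)-\psi)+h^2\big)\ge c_0N^3h^2 .
\]
\end{lem}
\begin{IEEEproof}
The angles $\phi_e(s_i)$ are $\kappa h$-separated for some $\kappa=\kappa(n)>0$, and they lie in an interval of bounded length. So at most $N_0=N_0(n)$ points of $\psi+\pi\mathbb Z$ are nearest to one of them. Consequently, at most $N_0(1+2r)$ angles lie within distance $r\kappa h$ of $\psi+\pi\mathbb Z$. If $N\ge4N_0$, take $r=N/(8N_0)$. At least half of the angles then satisfy $|\sin(\phi_e(s_i)-\psi)|\ge2r\kappa h/\pi$. If $N<4N_0$, the terms $h^2$ suffice.
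\end{IEEEproof}

We next divide time into spans on which some bond has little effective weight. Until the end of the construction, $a_e$ and $w$ refer to $\sigma^K$, with $K\ge1$. Fix $\tau\in(0,1]$ and an integer $\ell\ge2$. For a span $Q\subseteq[0,K)$, let $Q^*$ consist of the elements of $[0,K)$ within distance $|Q|$ of $Q$. Starting from $[0,K)$, bisect every span $Q$ with
\[
|Q|\ge\ell\quad\text{and}\quad w(Q^*)>\tau/|Q|
\]
into two spans whose lengths differ by at most one. Call the final spans \emph{cells}. A cell is \emph{long} if $|Q|\ge\ell$, and \emph{short} otherwise.

\begin{lem}\label{lem:cells}
The cells satisfy $\sum_Q1/|Q|\le1+CW_K/\tau$. Each long cell $Q$ has a bond $D_Q$ such that
\begin{equation}\label{eq:light}
\sum_{k\in Q^*}a_e(k)\le\tau/|Q|\qquad\text{for all }e\in D_Q .
\end{equation}
\end{lem}
\begin{IEEEproof}
For a long cell, $w(Q^*)\le\tau/|Q|$. The edges obeying the inequality in \eqref{eq:light} therefore meet every spanning tree, and so they contain a bond.

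Each half of a bisected span $P$ has length between $|P|/3$ and $2|P|/3$. Hence $\sum_Q1/|Q|\le1+6\sum_P1/|P|$, where $P$ ranges over the bisected spans. Select a shortest such $P$, discard every $P'$ for which $(P')^*$ meets $P^*$, and repeat with the remaining spans. The selected $P^*$ are disjoint, and $\min\{w(P^*),1/|P^*|\}\ge\tau/(3|P|)$. So the selected spans contribute at most $3W_K/\tau$ to $\sum_P1/|P|$.

Consider the spans discarded with $P$ whose lengths lie in $[2^j|P|,2^{j+1}|P|)$, where $j\ge0$. They lie in an interval of length $C2^j|P|$. They cover each point at most twice, since $(2/3)^2<1/2$. There are thus at most $C$ of them. Summing over $j$, all spans discarded with $P$ contribute at most $C/|P|$.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $n\ge2$, $d\ge2$ and $b>2$. Let $\mathcal H$ be any connected graph and $\sigma$ any profile.
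\begin{enumerate}
\item[(i)] There are $c,C>0$, depending only on $n,d,b$, such that for every $K\ge1$,
\[
\ee^{-C(1+W_K)}\le\sup\|\Phi_K\|\le\ee^{-cW_K},
\]
where the supremum is over the networks meeting $\sigma^K$.
\item[(ii)] The profile $\sigma$ guarantees consensus if and only if $W=\infty$.
\end{enumerate}
Both statements remain true if only networks that are constant on each step are allowed.
\end{thm}
\begin{IEEEproof}
(i) The upper bound is Theorem~\ref{thm:suf}. For the lower bound, choose $\gamma\in(0,1/2)$ and then $\Lambda\ge1$ such that
\begin{equation}\label{eq:const}
\beta(1-\gamma)^2\big(\tfrac12-\pi\gamma\big)\ge1,\qquad c_0\Lambda^2\Big(\frac{\gamma}{2q}\Big)^3\ge1 .
\end{equation}
The first choice is possible because $\beta>2$. Form the cells with $\tau=\gamma^2/(n\Lambda)^2$ and $\ell=\lceil2q/\gamma\rceil$.

\emph{(The route.)} Assign to each long cell $Q$ the half-turn of $D_Q$. For consecutive long cells $Q,Q'$, insert the chain from $D_Q$ to $D_{Q'}$ between their half-turns. Assign this chain to the shorter of the two cells, breaking ties arbitrarily. Multiply the arcs by unimodular constants so that consecutive endpoints agree.

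Each long cell $Q$ receives at most $q$ arcs. If $Q'$ is an adjacent cell with $|Q'|\ge|Q|$, then $Q\subseteq(Q')^*$. Hence, by \eqref{eq:light}, every edge that turns on some arc of $Q$ has $\sum_{k\in Q}a_e(k)\le\tau/|Q|$. For $k\in Q$, let $\bar a(k)$ be the sum of $a_e(k)$ over these edges. Then
\begin{equation}\label{eq:abar}
\sum_{k\in Q}\bar a(k)\le\frac{n^2\tau}{|Q|},\qquad\Lambda\sum_{k\in Q}\sqrt{\bar a(k)}\le\gamma,
\end{equation}
where the second bound follows from the first by the Cauchy--Schwarz inequality.

\emph{(The speed.)} Divide $Q$ into consecutive \emph{pieces}, one for each arc. Each arc of a chain receives $\lfloor\gamma|Q|/q\rfloor$ steps. The half-turn receives the rest, which is at least $(1-\gamma)|Q|\ge2$ steps. On a piece $P$ with arc $Y$, define for $k\in P$
\[
h_k=\Lambda\sqrt{\bar a(k)}+\frac1{|P|}\Big(1-\Lambda\sum_{l\in P}\sqrt{\bar a(l)}\Big),\qquad s_k=\sum_{l\in P,\ l<k}h_l .
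\]
The $h_k$ are positive and sum to one. Set $y_k=Y(s_k)$ and $y_{k+1}=Y(s_k+h_k)$; this is consistent at the junctions of pieces. By \eqref{eq:abar} and $|P|\ge\gamma|Q|/(2q)$,
\begin{equation}\label{eq:speed}
\Big|s_k-\frac{k-\min P}{|P|}\Big|\le\gamma,\qquad\sum_{k\in Q}h_k^2\le\frac C{|Q|}.
\end{equation}

\emph{(The weights.)} For $k\in P$, put
\[
B_e^k=\begin{cases}\beta I_d,&e\text{ idle},\\ \beta\big(I_d-(1-h_k^2)uu^\top\big),&e\text{ turning},\end{cases}
\]
where $u\in\R^d$ is the planar unit vector $\ee^{\ii\phi_e(s_k)}$. The vector $z_e(y_k)$ is zero in the first case and parallel to $u$ in the second, so $|y_k|_k\le Ch_k$. In both cases $B_e^kf_e(s_k)=\beta f_e(s_k)$, so
\[
|\langle Y'(s_k),v\rangle|\le\sum_e|\langle f_e(s_k),z_e(v)\rangle|\le C|v|_k .
\]
Since $\|y_{k+1}-y_k-h_kY'(s_k)\|\le Ch_k^2$, condition \eqref{eq:test} holds with $\eta_k=Ch_k$.

On short cells put $B_e^k=\beta I_d$, and choose the remaining unit vectors $y_k\in\Rp$ arbitrarily. There \eqref{eq:test} holds with $\eta_k=C$, and $|Q|\le\ell^2/|Q|$. By \eqref{eq:speed} and Lemma~\ref{lem:cells},
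\begin{equation}\label{eq:energy}
\sum_{k<K}\eta_k^2\le C\sum_Q\frac1{|Q|}\le C(1+W_K).
\end{equation}

\emph{(The profile is met.)} Fix an edge $e$ and a span $J\subseteq[0,K)$ with $\sigma_e(J)>0$. Every $B_e^k$ acts as multiplication by $\beta$ on the orthogonal complement of the plane. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\sum_{k\in J}v^\top B_e^kv\ge\sigma_e(J)|J|
\end{equation}
for each planar unit vector $v=\ee^{\ii\psi}$. At a step where $e$ turns, with $\theta_k=\phi_e(s_k)-\psi$, we have
\[
v^\top B_e^kv=\beta(\sin^2\theta_k+h_k^2\cos^2\theta_k)\ge\sin^2\theta_k+h_k^2 .
\]

Suppose first that $|J\cap P|\ge\gamma|J|/(2q)$ for some piece $P$ on which $e$ turns. On $J\cap P$, the definition of $a_e$ gives $h_k\ge\Lambda\sqrt{\sigma_e(J)}/|J|$. By Lemma~\ref{lem:turn} and \eqref{eq:const}, these steps alone contribute at least
\[
c_0\Big(\frac{\gamma|J|}{2q}\Big)^3\frac{\Lambda^2\sigma_e(J)}{|J|^2}\ge\sigma_e(J)|J| .
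\]

Suppose instead that there is no such piece. At most two cells meet $J$ without being contained in it. They contain at most $\gamma|J|$ steps of $J$ at which $e$ turns, and each of their other steps in $J$ contributes $\beta$. Every cell $Q\subseteq J$ contributes at least $\beta(1-\gamma)(\frac12-\pi\gamma)|Q|$. This is clear if $Q$ is short or if $e$ is idle on its half-turn. Otherwise it follows from the half-turn alone, by \eqref{eq:speed}, the $1$-Lipschitz continuity of $\sin^2$, and the identity
\[
\sum_{j=0}^{N-1}\sin^2(\pi j/N+\theta)=N/2\qquad(N\ge2).
\]
By \eqref{eq:const}, the total is at least $|J|$. This proves \eqref{eq:goal}.

Increasing the weights preserves \eqref{eq:goal}. Lemma~\ref{lem:shadow} and \eqref{eq:energy} now give the lower bound.

(ii) (Sufficiency) If $W=\infty$, then $W_K\to\infty$, and Theorem~\ref{thm:suf} applies.

(Necessity) Let $W<\infty$. For each $K$, the construction above gives a network, constant on each step, that meets $\sigma^K$ and satisfies $\|\Phi_k\|\ge\|\Phi_K\|\ge\ee^{-C(1+W)}$ for all $k\le K$. The weights $A_e^k$ lie in a compact set, so along a diagonal subsequence they converge for every $e$ and $k$. Each constraint of the profile, and each $\Phi_k$, depends continuously on finitely many weights. The limit network therefore meets $\sigma$ and has $\|\Phi_k\|\ge\ee^{-C(1+W)}$ for all $k$. It does not reach consensus.
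\end{IEEEproof}

\begin{rem}
The constant $2$ in the hypothesis $b>2$ cannot be lowered. Let $n=d=2$ and $1\le b<2$. Require $\widetilde A_e(J_j)\succeq I_2$ on consecutive spans with $|J_j|=2^j$. Then $W\le\sum_ka_e(k)<\infty$. However, taking traces shows that $\lambda_{\min}(A_e^k)$ has average at least $2-b$ on every $J_j$. Consensus then follows from \eqref{eq:s2}.
\end{rem}

\section{Consensus under Prescribed Switching Patterns}\label{sec:pat}

In this section $d\ge2$, $b>2$, and all networks satisfy Assumption 1. We first consider windows shared by all edges.

\begin{cor}\label{cor:win}
Partition $\mathbb N$ into consecutive spans $J_j$ of lengths $T_j$, and let $\sigma_j\in(0,1]$.
\begin{enumerate}
\item[(a)] Consider the networks that have, for each $j$, a spanning tree with $\widetilde A_e(J_j)\succeq\sigma_jI_d$ on all its edges. They all reach average consensus if and only if $\sum_j\sigma_j/T_j=\infty$.
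\item[(b)] Let $n\ge3$. Consider the networks that have, for each $j$, a spanning tree each of whose edges satisfies $A_e^k\succeq\sigma_jI_d$ for some $k\in J_j$. They all reach average consensus if and only if $\sum_j\min\{\sigma_j,1/T_j\}=\infty$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
(a) For any choice of trees, the corresponding profile has $a_e(k)=\sigma_j/T_j^2$ for $k\in J_j$ and $e$ in the $j$-th tree, and $a_e(k)=0$ otherwise. The spans $J_j$ give $W\ge\sum_j\sigma_j/T_j$. The bound $W\le\sum_k\max_ea_e(k)$ gives equality. Apply Theorem~\ref{thm:main}.

(b) (Sufficiency) Record the stated bounds on spans of length one. Then $w(J_j)\ge\sigma_j$, so $W=\infty$.

(Necessity) Fix a spanning tree with two distinct edges $e,e'$. Prescribe the bound $\sigma_j$ for $e$ at the first step of $J_j$, and for the other tree edges $\lfloor T_j/2\rfloor$ steps later. Call these activations \emph{small} if $\sigma_j\le1/T_j$, and \emph{large} otherwise. In a family of disjoint spans, those containing no large activation of $e$, or none of $e'$, contribute at most $2\sum_{\rm small}\sigma_j$ to $W$. Each remaining span contains a large activation of $e'$, say in $J_j$, and the first step of some window. Its length is then at least $T_j/2$, and different spans yield different $j$. Hence $W\le2\sum_j\min\{\sigma_j,1/T_j\}$, and Theorem~\ref{thm:main} applies.
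\end{IEEEproof}

\begin{rem}
Part (a) contains the periodic spanning-tree theorem of \cite{pan}. Its sufficiency also follows from \eqref{eq:cmp}. Its necessity shows that the threshold in \cite{cmp} is attained by Laplacians on every connected graph. Part (b) goes beyond \eqref{eq:cmp}, and it differs from the scalar condition $\sum_j\sigma_j=\infty$. If $\sigma_j=1$ and $T_j=T$ in part (b), the proof shows that $W_K$ is of order $K/T^2$ for the worst pattern, when $K\ge T^2$. For fixed $n,d,b$, the worst-case convergence time is thus of order $T^2$ steps, against order $T$ for scalar weights \cite{mg}.
\end{rem}

When each edge has its own time scale, the two slowest edges decide the outcome.

\begin{cor}\label{cor:two}
Let $n\ge3$, let $e_1,\dots,e_{n-1}$ form a spanning tree, and let $1>\alpha_1\ge\alpha_2\ge\dots\ge\alpha_{n-1}\ge0$. Consider the networks for which there is a constant $\Gamma$ such that, for all $i$ and all $k\ge1$, some $l\in[k,k+\Gamma k^{\alpha_i}]$ satisfies $A_{e_i}^l\succeq I_d$. They all reach average consensus if and only if $\alpha_1+\alpha_2\le1$.
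\end{cor}
\begin{IEEEproof}
(Sufficiency) For large $j$, the block $[2^j,2^{j+1})$ contains at least a constant multiple of $2^{j(1-\alpha_1)}$ disjoint spans of length $O(2^{j\alpha_2})$, each of which starts at an activation of $e_1$ and contains activations of all other tree edges. Here the constants depend on $\Gamma$. The block contributes at least a constant multiple of $2^{j(1-\alpha_1-\alpha_2)}$ to $W$, so $W=\infty$.

(Necessity) Put $p_j=2^{\lfloor j\alpha_1\rfloor}$ and $q_j=2^{\lfloor j\alpha_2\rfloor}$. In the block $[2^j,2^{j+1})$, prescribe unit activations of $e_2$ at the multiples of $q_j$, of $e_1$ at the steps congruent to $\lfloor q_j/2\rfloor$ modulo $p_j$, and of the other tree edges at every step. Any network meeting this profile belongs to the class. A span with $w>0$ contains activations of both $e_1$ and $e_2$. If it contains an activation of $e_1$ from block $j$, its length is at least $q_j/2$. Therefore $W\le\sum_j2^{j+1}/(p_jq_j)$, which is finite when $\alpha_1+\alpha_2>1$.
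\end{IEEEproof}

\section{An Example}\label{sec:ex}

Theorem~\ref{thm:suf} applies to a single network by taking $\sigma_e(J)=\min\{1,\lambda_{\min}(\widetilde A_e(J))\}$. If the resulting capacity is finite, that particular network may still reach consensus. The following example shows that this gap remains even when the null-space dimensions and positive spanning trees of all integral networks are known exactly, and all their eigenvalues are known to any fixed relative accuracy. It rests on adiabatic transport and its geometric phase \cite{kato,berry}.

\begin{thm}\label{thm:example}
Let $n,d\ge2$, $(n,d)\ne(2,2)$ and $0<\varepsilon<1$. On the path with $n$ nodes there are two networks with piecewise smooth weights $0\preceq A_e(t),A_e'(t)\preceq I_d$ and the following properties. The second reaches average consensus and the first does not. For every bounded interval $S\subset[0,\infty)$, there is a rotation $O$ of $\R^d$ such that
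\[
(1-\varepsilon)\int_SA_e\preceq O\Big(\int_SA_e'\Big)O^\top\preceq(1+\varepsilon)\int_SA_e\qquad\text{for all }e .
\]
\end{thm}
\begin{IEEEproof}
Let $u_1,\dots,u_d$ be the standard basis, $\Omega=u_2u_1^\top-u_1u_2^\top$ and $\bar\Omega=I_n\otimes\Omega$. We work in $\Rp$. We first choose constant weights $A_e^\circ$ whose Laplacian $L^\circ$ has a two-dimensional null space $\mathcal N$, with orthogonal projection $\Pi$, such that $\Pi\bar\Omega\Pi$ generates rotations of $\mathcal N$ at rate $1/4$.

For $n=2$, take the orthogonal projection whose kernel is spanned by $u_1$ and $(u_2+\sqrt{15}u_3)/4$. For $n\ge3$, give the first two edges the weights $I_d-u_1u_1^\top$ and $I_d-vv^\top$, where $v=u_1\cos\psi+u_2\sin\psi$, and give all other edges the weight $I_d$. Then $\mathcal N$ is spanned by $\chi_1\otimes u_1$ and $\chi_2\otimes v$, where $\chi_1,\chi_2$ are the bond vectors of the first two edges. With suitable signs, $\rho=\chi_1^\top\chi_2=\sqrt{(n-2)/(2n-2)}\ge1/2$. The rate is $\rho\sin\psi/\sqrt{1-\rho^2\cos^2\psi}$, which equals $1/4$ for some $\psi\in(0,\pi/2)$.

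A \emph{stage} with parameters $N\in\mathbb N$ and $T>0$ has two parts, each of duration $T$. In the first part the weights are $\ee^{\theta\Omega}A_e^\circ\ee^{-\theta\Omega}$, with $\theta$ increasing uniformly from $0$ to $2\pi N$. Passing to the rotating frame shows that its transition matrix is $\exp(-TL^\circ-2\pi N\bar\Omega)$. As $T\to\infty$, this tends to $\exp(-2\pi N\Pi\bar\Omega\Pi)\Pi$. Indeed, let $\xi'=-(TL^\circ+2\pi N\bar\Omega)\xi$ on $[0,1]$ with $\|\xi(0)\|\le1$, and let $\lambda$ be the least positive eigenvalue of $L^\circ$. Then $\|\xi\|\le1$, and variation of constants gives
\[
\|\xi(s)-\Pi\xi(s)\|\le\ee^{-\lambda Ts}+\frac{2\pi N}{\lambda T}.
\]
So $\Pi\xi$ solves the limiting equation with a forcing term of integral $O(1/T)$.

In the second part, the first edge has weight $I_d-u_1u_1^\top$ and the others have weight $I_d$. Its transition matrix tends to the orthogonal projection $\Pi_1$ onto a line of $\mathcal N$. The matrix of the whole stage therefore tends to $\Pi_1$ if $N\equiv0\pmod4$. If $N\equiv1\pmod4$, it tends to $Z=\Pi_1R\Pi$, where $R$ is a quarter-turn of $\mathcal N$. Note that $Z^2=0$.

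Fix a large multiple $N$ of $4$. The first network consists of the stages $(N,T_j)$ and the second of the stages $(N+1,T_j)$, for $j\ge1$. Choose $T_j$ so that both stage matrices are within $2^{-j-1}$ of their limits. In the first network, a solution starting at a unit vector in the range of $\Pi_1$ is within $1/2$ of that vector after every stage, so consensus fails. In the second, the product of two consecutive stage matrices has norm at most $1/2$, so consensus holds.

It remains to compare the integrals. For $v\in\R^d$, the function $f(\theta)=v^\top\ee^{\theta\Omega}A_e^\circ\ee^{-\theta\Omega}v$ is a nonnegative trigonometric polynomial of degree at most two. There is an absolute constant $C_0$ such that
\[
\max_{[0,2\vartheta]}f\le\frac{C_0}{\vartheta}\int_0^\vartheta f\qquad\text{for all }\vartheta>0 .
\]
For $\vartheta\le2\pi$, the function $g(s)=f(\vartheta s)$ solves $\partial(\partial^2+\vartheta^2)(\partial^2+4\vartheta^2)g=0$. The bound then follows by compactness over $\vartheta\in[0,2\pi]$ and unit initial data, since $\int_0^1|g|>0$ for every nonzero solution. For $\vartheta>2\pi$ it follows from periodicity.

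Consequently, the mean of $f$ over $[0,(1+1/N)\vartheta]$ lies between $1-1/N$ and $1+C_0/N$ times its mean over $[0,\vartheta]$. For large $N$, this gives the required inequalities, with $O=I_d$, on every initial segment of a rotating part. Replacing $\theta$ by $-\theta$ gives them on every final segment. The two networks coincide on the constant parts. By additivity, $O=I_d$ works for every interval that is not contained in one rotating part. For an interval inside a rotating part, let $O$ undo the difference of the two angles at its left endpoint, and apply the same estimate to a translate of $f$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

For undirected networks with $d\ge2$ and $b>2$, the tree capacity decides whether given lower bounds on the definiteness of integral weights guarantee consensus. It also determines the worst-case decay exponent up to constants. Unlike in the scalar theory, the time needed to assemble a spanning tree matters, because semi-definite weights can use that time to move the disagreement to another cut. The sharp dependence of the constants on $n$, and the case of upper bounds that vary with the edge and the time, are not addressed here.

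\end{document}
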